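# Choosing the Sphere in Phase Retrieval: Explicit Bounds and a Sharp Small-Radius Threshold for Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarao Mannelli et al. studied randomly initialized gradient flow on the quartic phase retrieval loss, constrained to the sphere that contains the signal. They predicted recovery once the number $\alpha$ of noiseless real Gaussian measurements per dimension exceeds about $13.8$. We keep their loss and algorithm, multiply the squared radius of the sphere by $\rho$, and ask how far the threshold can move. Our results concern the limit point of the flow, as the dimension tends to infinity at fixed $\alpha$ and $\rho$.

For $\rho=1$ we prove weak recovery for $\alpha\ge75$. This confirms their conjecture that weak recovery needs no logarithmic factor. For $\rho=1/100$ we prove it for $\alpha\ge11$.

We then show that the gain reverses on smaller spheres. As $\rho\to0$, uniformly in $\alpha\ge1$, every local minimum has squared overlap $\big(1-2\sqrt{\alpha/\pi}\,e^{-\alpha-3}/\rho\big)_++o(1)$ with the signal. In this limit the flow has a sharp threshold of BBP type, which diverges like $\log(1/\rho)$.

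## 1 Introduction

Gradient flow on a non-convex loss can stop at a point that carries no information about the signal. A proposed explanation for its frequent success is that such points become unstable when there are enough data. An isolated eigenvalue of the Hessian turns negative,, as in the Baik–Ben Arous–Péché (BBP) transition [2], and its eigenvector leads toward the signal.

In [1] this picture was developed for phase retrieval, with student and teacher constrained to have the same norm. A replica approximation placed the transition at $13.8$ samples per dimension, and the authors conjectured that the threshold for weak recovery is of order one. We prove this conjecture and study how the threshold depends on the norm of the student.

**Phase retrieval.** Let $X\in\mathbb R^{n\times N}$ have independent standard Gaussian entries, with $n/N\to\alpha$. Let $\theta$ be a unit vector and $y=X\theta$. The labels are $t_i=y_i^2$. For a unit vector $w$ write $z=Xw$, and call $m=\theta\cdot w$ its overlap. We run gradient flow on the unit sphere, from a uniform initial point, on

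$$\mathcal L(w)=\frac1{4\rho N}\sum_{i=1}^n(\rho z_i^2-t_i)^2. \tag{1}$$

Thus the student is $\sqrt\rho\,w$. Up to a change of scale and time, $\rho=1$ is the model of [1] with Gaussian inputs. "With high probability" means with probability tending to one as $N\to\infty$ at fixed $\alpha,\rho$.

Call $w$ *stable* if it is a critical point on the sphere whose Riemannian Hessian is positive semidefinite. Every local minimum is stable. The gradient flow of a real analytic function on a compact analytic manifold converges [3]. The initial points whose limit has a negative Hessian eigenvalue form a null set, by the center-stable manifold argument of [4] applied to the time-one map. So the flow almost surely converges to a stable point, and a statement about all stable points applies to its limit.

**Related work and our main contributions.**

For the unconstrained quartic loss, spurious minima are known to be absent with $O(N\log^3N)$ samples [5], later improved to $O(N\log N)$ [6]. Randomly initialized gradient descent converges with $N\,\mathrm{polylog}(N)$ samples [7]. Results with $O(N)$ samples and unspecified constants are available for modified losses, for example [8].

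The picture of [1] was refined for normalized losses in [9, 10]. The BBP transition of the Hessian after finitely many gradient steps was established in [11], where its link to the long-time dynamics remains a hypothesis. Other algorithms need far fewer samples: weak recovery is possible for every $\alpha>1/2$ [12, 13].

Formally, (1) at $\rho=0$ is the untruncated spectral method. In that case spherical gradient flow needs order $N\log N$ samples, while truncation restores $O(N)$ [14]. The outlier equation for truncated spectral matrices is due to Lu and Li [15]. These are the closest precedents for our small-radius result.

Our contributions are the following.

- We prove weak recovery for the model of [1] at the explicit ratio $75$.
- We give an example, with the same loss and algorithm on a smaller sphere, in which the ratio $11$ provably suffices.
- We prove a lower bound on small spheres, with a matching upper bound and the asymptotic overlap. In particular, no fixed ratio gives an overlap bounded away from zero uniformly in the radius.

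## 2 Instability of the uninformative states

**Theorem 1.** There is an absolute constant $\varepsilon>0$ such that, with high probability, every stable point has $|m|\ge\varepsilon$ in each of the following cases:

- (a) $\rho=1$ and $\alpha\ge75$;
- (b) $\rho=1/100$ and $\alpha\ge11$.

Moreover, for all $\rho,\eta>0$ there is a finite $\alpha_0(\rho,\eta)$ such that, for $\alpha\ge\alpha_0$, with high probability every stable point has $m^2\ge1-\eta$.

The next theorem limits what can be gained by shrinking the sphere. Put

$$L=\log\frac1\rho,\qquad \rho_c(\alpha)=2\sqrt{\frac\alpha\pi}\;e^{-\alpha-3}.$$

**Theorem 2.** There are absolute constants $\rho_0,c,C>0$ with the following property. If $\rho\le\rho_0$ and $\alpha\ge1$, then with high probability every stable point satisfies

$$\left|\,m^2-\Big(1-\frac{\rho_c(\alpha)}{\rho}\Big)_+\right|\le\frac C{\sqrt L}.$$

If also $\rho\le\rho_c(\alpha)/2$, then with high probability every stable point has $|m|\le Ce^{-c\sqrt L}$.

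In particular, set

$$\alpha_c(\rho)=L+\tfrac12\log L+\log\frac2{\sqrt\pi}-3 .$$

At $\alpha=\alpha_c(\rho)+s$, the final squared overlap of the flow tends to $(1-e^{-s})_+$ when first $N\to\infty$ and then $\rho\to0$.

### 2.1 A criterion for instability

On $\mathbb R^n$ we use the inner product $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and its norm $|a|$. The adjoint of $X$ is then $X^*=X^{\mathsf T}/N$. Products of vectors are entrywise, and a vector used as an operator acts diagonally. We write $a_A=a\mathbf 1_A$. Let $Z$ be the restriction of $X$ to $\theta^\perp$. It is independent of $y$.

Inside expectations, $y$ and $\xi$ are independent standard Gaussians and $t=y^2$. The first five moments of $t$ are $1,3,15,105,945$. Its density is $f(a)=e^{-a/2}/\sqrt{2\pi a}$. Since $f(a+x)\le f(a)e^{-x/2}$,

$$\mathbb P(t>a)\le2f(a),\qquad \mathbb E(t-a)_+\le4f(a),\qquad \mathbb E(t-a)_+^2\le16f(a). \tag{2}$$

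Each bound is an equality up to a factor $1+O(1/a)$ as $a\to\infty$.

A stable point satisfies

$$X^*[(t-\rho z^2)z]=\lambda w,\qquad \lambda=\langle t-\rho z^2,z^2\rangle, \tag{3}$$

$$\lambda\|v\|^2\ge\langle t-3\rho z^2,(Xv)^2\rangle\qquad\text{for all }v\perp w. \tag{4}$$

By (3), the symmetric operator $\lambda-X^*(t-\rho z^2)X$ annihilates $w$. Applying (4) to $v-(v\cdot w)w$ therefore gives, for every $v\in\mathbb R^N$,

$$\lambda\|v\|^2-\langle t-\rho z^2,(Xv)^2\rangle+2\rho\big\langle z^2,(Xv-(v\cdot w)z)^2\big\rangle\ge0. \tag{5}$$

Equation (3) also gives $\langle(t-\rho z^2)z,\,y-mz\rangle=0$. Take $v=\theta$ in (5) and subtract $2m$ times this identity. The result is

$$\sum_iP_m(z_i,y_i)\ge0, \tag{6}$$

where

$$P_m(z,y)=(1+2m^2+3\rho)y^2z^2-2my^3z-2\rho myz^3-y^4-\rho z^4 .$$

The coefficient of $z^4$ is negative. So the large values of $z$, which prevent two-sided uniform concentration at $n=O(N)$, do not prevent an upper bound on (6). For $|m|<1$ and $k>0$ define

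$$F_m(\zeta,y)=P_m\big(my+\sqrt{1-m^2}\,\zeta,\,y\big),\qquad \Psi(m,k)=\mathbb E\max_{\zeta\in\mathbb R}\big[F_m(\zeta,y)-k(\zeta-\xi)^2\big].$$

**Proposition 3.** Suppose that $|m_0|<1$ and $k/\alpha_0+\Psi(m_0,k)<0$. Then there is $\varepsilon>0$ such that, for every $\alpha\ge\alpha_0$, with high probability no stable point has $|m-m_0|\le\varepsilon$.

*Proof.* The homogeneous quartic $F_m$ depends continuously on $m$. Given $\eta>0$, for $m$ close enough to $m_0$ we thus have

$$F_m\le F:=F_{m_0}+\eta(\zeta^4+y^4).$$

For small $\eta$ the coefficient of $\zeta^4$ in $F$ is negative. By monotone convergence, the hypothesis still holds with $F$ in place of $F_{m_0}$ when $\eta$ is small. Lemma 5 in Appendix A then shows that, with high probability, $\sum_iF((Zv)_i,y_i)<0$ for all unit $v\perp\theta$. Writing $w=m\theta+\sqrt{1-m^2}\,v$, this contradicts (6). ∎

### 2.2 Explicit bounds

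*Proof of Theorem 1(a).* Here $F_0=H(\zeta)-t^2$ with $H(\zeta)=4t\zeta^2-\zeta^4$. Take $k=84$. With $\Delta=\zeta-\xi$ and $\kappa=4t-2\xi^2$,

$$H(\zeta)=H(\xi)+H'(\xi)\Delta+\big(\kappa-(\zeta+\xi)^2\big)\Delta^2 .$$

If $t\le14$, then $\kappa\le56$, and

$$\max_\zeta\,[H(\zeta)-84\Delta^2]\le H(\xi)+\frac{H'(\xi)^2}{4(84-\kappa)}\le H(\xi)+\frac{H'(\xi)^2}4\Big(\frac1{84}+\frac\kappa{84^2}+\frac{\kappa^2}{28\cdot84^2}\Big).$$

The last bracket is positive for every real $\kappa$, so we may integrate that term over all $t$. Gaussian moments give

$$\mathbb E\,H'(\xi)^2=240,\qquad \mathbb E\,H'(\xi)^2\kappa=-96,\qquad \mathbb E\,H'(\xi)^2\kappa^2=91200 .$$

That term therefore contributes less than $0.827$. Also

$$\mathbb E[H(\xi)\mathbf 1_{t\le14}]=\mathbb E[(4t-3)\mathbf 1_{t\le14}]\le1.$$

If $t>14$, then $H(\zeta)\le56\zeta^2+4(t-14)^2$, so the maximum is at most $168\xi^2+4(t-14)^2$. By (2) this contributes at most $400f(14)<0.039$. Altogether,

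$$\frac{84}{75}+\Psi(0,84)<1.12+1+0.827+0.039-3<0 .$$

Proposition 3 applies. ∎

*Proof of Theorem 1(b).* With $\tau=\min(t,12)$,

$$\frac{F_0}{1.03}=t\zeta^2-\frac{\zeta^4}{103}-\frac{t^2}{1.03}\le\tau\zeta^2+\frac{103}4(t-12)_+^2-\frac{t^2}{1.03}.$$

Take $k=15\cdot1.03$. The maximum of $\tau\zeta^2-15(\zeta-\xi)^2$ is $15\tau\xi^2/(15-\tau)$, and

$$\mathbb E\frac{15\tau}{15-\tau}=\mathbb E\Big[\tau+\frac{\tau^2}{15}+\frac{\tau^3}{225}+\frac{\tau^4}{225(15-\tau)}\Big]\le1+\frac3{15}+\frac{15}{225}+\frac{105}{675}<1.423 .$$

The tail contributes at most $412f(12)<0.118$. Hence

$$\frac{k/11+\Psi(0,k)}{1.03}<1.364+1.423+0.118-2.912<0 .$$

Proposition 3 applies again. ∎

*Proof of the last assertion of Theorem 1.* By monotone convergence,

$$\lim_{k\to\infty}\Psi(m,k)=\mathbb EF_m(\xi,y)=-2(1-m^2)(1+2m^2)<0 .$$

So Proposition 3 applies at each $|m|<1$ with some finite $\alpha_0$. Finitely many of the resulting intervals cover $\{m^2\le1-\eta\}$. ∎

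*Proof of Theorem 2 for $\alpha\ge2L$.* Put $V=1-m^2$, $a=1+2m^2$ and $x=\sqrt V\zeta$. Young's inequality, applied to the terms containing $\rho$, gives

$$F_m\le atx^2+4m^3y^3x-aVy^4-\tfrac12\rho x^4+C\rho y^4 .$$

With $\tau=\min(t,3L)$,

$$a(t-\tau)x^2-\tfrac12\rho x^4\le\frac{9(t-3L)_+^2}{2\rho}.$$

The right side has mean $O(e^{-L/2})$. Take $k=\frac72aVL$ and $x_0=\sqrt V\xi$. Then

$$\max_x\big[a\tau x^2+4m^3y^3x-\tfrac72aL(x-x_0)^2\big]=a\tau x_0^2+4m^3y^3x_0+\frac{(2a\tau x_0+4m^3y^3)^2}{4a(\frac72L-\tau)},$$

whose mean is at most $aV+C/L$. It follows that

$$\frac k{2L}+\Psi(m,k)\le\frac74aV+aV-3aV+\frac CL=-\frac{aV}4+\frac CL .$$

By Proposition 3 and compactness, all stable points have $1-m^2=O(1/L)$. In this range $\rho_c(\alpha)/\rho=O(1/L)$ as well, which proves the first claim. The second claim is vacuous. ∎

## 3 Characterization of the minima on a small sphere

We now prove Theorem 2 for $1\le\alpha\le2L$. The proof shows that every stable point selects a cutoff $K$ on the labels. Almost all samples above the cutoff have $\rho z_i^2\approx t_i-K$. Together they use up a share

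$$Q(K)=\frac\alpha\rho\,\mathbb E(t-K)_+$$

of the squared norm of $w$, and the remainder points toward the signal. A BBP condition prevents $K$ from falling below about $2\alpha+6$. The mechanism resembles the filling of localized states by a weakly repulsive Bose gas in a random potential [16].

Throughout, $L$ is large and all implied constants are absolute. The symbol $\nu$ denotes a quantity of the form $Ce^{-c\sqrt L}$. Its constants may change from line to line, so it absorbs powers of $L$. For vectors, $O(\nu)$ refers to the norm.

Set $T=\sqrt L$ and $\tau=\min(t,T)$. Call $A\subset\{1,\dots,n\}$ *sparse* if $\#A\le e^{-T/3}N$. For $\lambda\in[\alpha+L/2,\,L^3]$ define

$$M=Z^*\tau Z,\qquad R=(\lambda-M)^{-1},\qquad G=ZRZ^*,$$

and let $K\ge L/3$ solve

$$\lambda=K+\alpha\,\mathbb E\frac{K\tau}{K-\tau}. \tag{7}$$

For $K\ge L/3$ the right side equals $K+\alpha+O(1)$ and has derivative at least $1/2$. So the solution exists, is unique, and satisfies $K=\lambda-\alpha+O(1)$.

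**Lemma 4.** With high probability, the following hold for all sparse $A$ and all $\lambda\in[\alpha+L/2,L^3]$.

- (i) The norms $\|X\|$, $\|Z^*(\tau y)\|$ and $\|M-\alpha\|$ are at most $C\sqrt L$. In particular $\|KR-I\|\le C/\sqrt L$.
- (ii) We have $|y_A|\le\nu$. The compressions of $ZZ^*$ and $XX^*$ to $\mathbb R^A$ are within $\nu$ of the identity.
- (iii) The compression of $G-(K-\tau)^{-1}$ to $\mathbb R^A+\mathbb R\,\tau y$ has norm at most $\nu$.

The proof is in Appendix B. We also replace empirical sums of functions of $t$ by their expectations. The functions involved form monotone one-parameter families with continuous, finite means, so the law of large numbers is uniform in the parameter on compact sets. Since $\rho$ is fixed as $N\to\infty$, these errors are $O(\nu)$ even after division by $\rho$.

The rest of the argument is deterministic. Fix a stable point $w=m\theta+w_\perp$, with multiplier $\lambda$ as in (3). Let

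$$A=\{i:t_i>T\ \text{ or }\ z_i^2>e^T\},\qquad u=(t-\tau-\rho z^2)z .$$

By (2) and $|z|^2\le CL$, the set $A$ is sparse. Outside $A$ we have $t=\tau$ and $\rho z^2\le\nu$, so $|u_{A^c}|\le\nu$. By (ii), $|z_A|\le1+\nu$.

**Step 1: rough bounds.** We show that

$$\alpha+L/2\le\lambda\le CL^2,\qquad |u|\le CL^2. \tag{8}$$

Let $B=\{i:\rho z_i^2>1\}$ and $S=\{i:t_i>L\}\setminus B$. We have $\#B\le CLe^{-L}N$, while at least $e^{-L/2}N/L$ labels exceed $L$. Thus $\#S>\#B+1$. We can therefore choose $h$ supported on $S$, with $|h|=1$, such that $v=Z^*h$ is orthogonal to $w$ and $s=Xv$ vanishes on $B$.

By (ii), $\|v\|^2=1+O(\nu)$ and $s_A=h+O(\nu)$. Consequently

$$\langle\tau,s^2\rangle\ge\alpha-C\sqrt L,\qquad \langle t-\tau,s^2\rangle\ge L-T-\nu,\qquad \langle\rho z^2,s^2\rangle\le1+\nu .$$

Now (4) gives the lower bound on $\lambda$. The upper bound follows from (2), (3) and

$$tz^2-\rho z^4\le3Lz^2+\frac{(t-3L)_+^2}{4\rho}.$$

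Finally, let $p=(t-\rho z^2)z$. Then $|p_{A^c}|\le CL$. By (ii) and (3),

$$|p_A|\le2\|X^*p_A\|\le2\big(\lambda+\|X\|\,|p_{A^c}|\big)\le CL^2 .$$

Since $u=p-\tau z$, this proves (8). From now on $K$, $R$ and $G$ are evaluated at this $\lambda$.

**Step 2: the stationarity equations.** The component of (3) orthogonal to $\theta$ reads

$$w_\perp=RZ^*(m\tau y+u),\qquad\text{so that}\qquad z=my+G(m\tau y+u). \tag{9}$$

Restrict the second equation to $A$ and use (ii), (iii) and (8). This gives $u_A=(K-\tau)z_A+O(\nu)$, that is,

$$\big|(K-t+\rho z^2)z_A\big|\le\nu. \tag{10}$$

By (i), $\|RZ^*(\tau y)\|=O(L^{-1/2})$. By (i), (ii) and $\tau/K=O(L^{-1/2})$, we have $\|RZ^*u\|=|z_A|+O(L^{-1/2})$. So the first equation of (9) gives

$$1-m^2=|z_A|^2+O(L^{-1/2}). \tag{11}$$

The component of (3) along $\theta$ is $\lambda m=\langle y,\tau z+u\rangle$. Insert (9). The terms $\langle y,u\rangle$ and $\langle\tau y,Gu\rangle$ are $O(\nu)$, by (ii) and (iii). Hence

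$$|m\,\Gamma|\le\nu,\qquad\text{where}\qquad \Gamma=\lambda-\langle\tau,t\rangle-\langle\tau y,G\tau y\rangle. \tag{12}$$

We evaluate $\Gamma$ using (iii), (7), $\mathbb E\,t(t-1)=2$ and $\mathbb E\,t^2(t-1)=12$:

$$\Gamma=K-\alpha\,\mathbb E\frac{K\tau(t-1)}{K-\tau}+O(\nu)=K-2\alpha-\frac{12\alpha}K+O(1/L).$$

With $K_*=2\alpha+6$, this becomes

$$\Gamma=(K-K_*)\Big(1+\frac6K\Big)+O(1/L). \tag{13}$$

**Step 3: the norm carried by large labels.** We show that

$$Q(K)\le2,\qquad 1-m^2=Q(K)+O(L^{-1/2}). \tag{14}$$

Let $\eta=1/L$ and $A'=\{i\in A:|K-t_i+\rho z_i^2|>\eta\}$. By (10), $|z_{A'}|\le\nu$. On $A\setminus A'$ we have $\rho z_i^2\le(t_i-K+\eta)_+$. Therefore

$$|z_A|^2\le Q(K-\eta)+\nu. \tag{15}$$

For the reverse inequality we must exclude the solution $z_i\approx0$ of (10) for most labels above $K$. Put

$$S=\{i:t_i>K+4\eta,\ \rho z_i^2\le\eta\},\qquad B=\{i:\rho z_i^2>L^4\}.$$

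Then $\#B\le C\rho N/L^3$. Suppose that $\#S>\#B+1$. Choose $h$ supported on $S$, with $|h|=1$, such that $v=RZ^*h$ is orthogonal to $w$ and $s=Xv=Gh$ vanishes on $B$.

Since $\tau=T$ on $S$, (iii) gives $s_A=h/(K-T)+O(\nu)$ and

$$\lambda\|v\|^2-\langle\tau,s^2\rangle=\langle h,Gh\rangle\le\frac1{K-T}+\nu .$$

On $S$ we have $t-\tau-3\rho z^2\ge K-T+\eta$. On $A\setminus S$ the norm of $s$ is at most $\nu$, and $\rho z_i^2\le L^4$ wherever $s_i\ne0$. Outside $A$ we have $\rho z^2\le\nu$. Since $t\ge\tau$ everywhere,

$$\langle t-\tau-3\rho z^2,s^2\rangle\ge\frac{K-T+\eta}{(K-T)^2}-\nu .$$

The last two displays contradict (4), because $\eta/K^2$ is much larger than $\nu$. Thus $\#S\le C\rho N/L^3+1$.

Next, $S'=\{i\in A':\rho z_i^2>\eta\}$ has at most $\nu\rho N$ elements, because $|z_{A'}|\le\nu$. Every $i\notin S\cup S'$ with $t_i>K+4\eta$ lies in $A\setminus A'$, and so satisfies $\rho z_i^2\ge t_i-K-\eta$. Therefore

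$$
\begin{aligned}
|z_A|^2&\ge\frac1{\rho N}\Big[\sum_i\min\big((t_i-K-4\eta)_+,L\big)-L\,\#(S\cup S')\Big]\\
&\ge Q(K+4\eta)-Q(K+4\eta+L)-C/L^2 .
\end{aligned}
$$

By the asymptotic form of (2), this bound and (15) give

$$|z_A|^2=Q(K)\big(1+O(1/L)\big)+O(1/L^2).$$

Together with $|z_A|\le1+\nu$ and (11), this proves (14).

**Step 4: the BBP condition.** We show that

$$K\ge K_*-C/L,\qquad\text{and}\qquad |K-K_*|\le C/L\ \text{ if }\ |m|\ge L^{-1/2}. \tag{16}$$

If $|m|\ge L^{-1/2}$, both claims follow from (12) and (13). Suppose then that $|m|<L^{-1/2}$. Take

$$v=\theta+RZ^*(\tau y+h),\qquad s=Xv=y+G(\tau y+h),$$

where $h$ is supported on $A$ and chosen so that $s_A=0$. Such an $h$ exists and has $|h|\le\nu$. Indeed, by (ii) and (iii), $|(y+G\tau y)_A|\le\nu$, and the compression of $G$ to $\mathbb R^A$ has an inverse of norm $O(L^2)$.

Expanding the square gives $\lambda\|v\|^2-\langle\tau,s^2\rangle=\Gamma+O(\nu)$. Since $s$ vanishes on $A$, (5) becomes

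$$\Gamma+2(v\cdot w)^2\rho\langle\mathbf 1_A,z^4\rangle\ge-\nu .$$

Here $v\cdot w=m+O(L^{-1/2})=O(L^{-1/2})$. By (10) and Young's inequality,

$$\rho\langle\mathbf 1_A,z^4\rangle\le\langle t-K,z_A^2\rangle+\nu\le\frac\rho2\langle\mathbf 1_A,z^4\rangle+\frac\alpha{2\rho}\mathbb E(t-K)_+^2+\nu .$$

By (2) and (14), it follows that $\rho\langle\mathbf 1_A,z^4\rangle\le CQ(K)+\nu\le C$. Hence $\Gamma\ge-C/L$, and (13) proves (16).

**Step 5: conclusion.** By (2), $Q(K_*)\le\rho_c(\alpha)/\rho$, with equality up to a factor $1+O(1/\alpha)$ for large $\alpha$.

Suppose $|m|\ge L^{-1/2}$. Then $K=K_*+O(1/L)$, which forces $\alpha\ge L/7$. So (14) gives

$$1-m^2=\frac{\rho_c(\alpha)}\rho+O(L^{-1/2}).$$

Since $m^2\ge0$, this is the first claim of Theorem 2.

Suppose $|m|<L^{-1/2}$. By (14) and (16),

$$\frac{\rho_c(\alpha)}\rho\ge Q(K_*)\ge Q(K+C/L)\ge1-O(L^{-1/2}).$$

So the first claim holds in this case too.

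Finally, let $\rho\le\rho_c(\alpha)/2$. If $K\le K_*+1$, then $\alpha\ge L/7$ and

$$Q(K)\ge Q(K_*+1)\ge2e^{-1/2}-O(1/L)>1.2 ,$$

which contradicts (14). Hence $K>K_*+1$, and (13) gives $\Gamma\ge1/2$. By (12), $|m|\le\nu$. This completes the proof of Theorem 2. ∎

## 4 Discussion

Theorem 2 describes a limit of the quartic model in which the threshold of gradient flow is provably set by a BBP condition. The equation $\Gamma=0$ is the outlier equation of [15] for the matrix $X^*\tau X$. An uninformative minimum must have $Q(K)\approx1$. Above $\alpha_c(\rho)$ this forces $K<K_*$, and the vector of Step 4, which is nearly parallel to the signal, then yields a direction of negative curvature. Because the argument covers all stable points, no ansatz for the threshold states is needed.

The lower bound has two limitations. It shows that the overlap is small as $\rho\to0$, not that it vanishes as $N\to\infty$ at fixed $\rho$. It also applies to the global minimum, so below $\alpha_c(\rho)$ the obstruction lies in the constrained loss, and a better optimizer would not remove it.

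Theorem 1 gives no convergence time and does not claim exact recovery. Its constants are not optimal, since they come from testing the Hessian in the single direction $\theta-mw$. The bound $11$ concerns $\rho=1/100$, so it does not contradict the prediction $13.8$ at $\rho=1$. We do not determine the true threshold at $\rho=1$, nor the best radius.

## Appendix A. Gaussian comparison

The following bound is a standard use of Gordon's inequality. Closely related Wasserstein bounds for projections of Gaussian data appear in [17].

**Lemma 5.** Let $F(\zeta,y)$ be a homogeneous quartic polynomial whose $\zeta^4$ coefficient is negative. For $k,\eta>0$ put $\Phi(\xi,y)=\max_\zeta[F(\zeta,y)-k(\zeta-\xi)^2]$. With high probability, every unit $v\perp\theta$ satisfies

$$\frac1n\sum_iF((Zv)_i,y_i)<\frac k\alpha+\mathbb E\Phi+\eta .$$

*Proof.* Norms in this proof are Euclidean. We use Gordon's inequality [18] in the following form. Let $I$ be compact, let $j\mapsto v_j$ be a continuous family of unit vectors, and let $\psi$ be continuous. Let $Z,\xi,h,\gamma$ be an independent standard Gaussian matrix, two vectors and a scalar. Then for every $b$,

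$$\mathbb P\Big(\min_{j\in I}\max_{\|u\|=1}[u\cdot Zv_j+\gamma+\psi(j,u)]\ge b\Big)\ge\mathbb P\Big(\min_{j\in I}\max_{\|u\|=1}[u\cdot\xi+h\cdot v_j+\psi(j,u)]\ge b\Big).$$

Condition on $y$. Let $\mathcal B$ be the set of $\zeta\in\mathbb R^n$ with

$$\frac1n\sum_iF(\zeta_i,y_i)\ge\frac k\alpha+\mathbb E\Phi+\eta .$$

This set is compact, and we may assume it is nonempty. Take $j=(v,\zeta)$ with $\zeta\in\mathcal B$, and $\psi=-u\cdot\zeta$. The two min–max values are

$$\min_v\operatorname{dist}(Zv,\mathcal B)+\gamma\qquad\text{and}\qquad\operatorname{dist}(\xi,\mathcal B)-\|h\| .$$

Since $F(\xi,y)\le\Phi(\xi,y)\le Cy^4$, the law of large numbers applies to $\Phi$. So with high probability every $\zeta\in\mathcal B$ satisfies

$$\frac kn\|\zeta-\xi\|^2\ge\frac1n\sum_i\big[F(\zeta_i,y_i)-\Phi(\xi_i,y_i)\big]\ge\frac k\alpha+\frac\eta2 .$$

As $\|h\|^2/N\to1$, the second min–max value exceeds $c\sqrt N$ with high probability, for some $c>0$. The same then holds for the first. Hence no $Zv$ lies in $\mathcal B$. ∎

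## Appendix B. Resolvent estimates

We prove Lemma 4, using standard Gaussian concentration and net estimates [19]. Condition on a vector $y$ whose relevant empirical moments are close to their means. Put $\delta=e^{-T/3}$.

**Part (i).** With our normalization, $\|X\|\le\sqrt\alpha+2$ with high probability. The Gaussian vector $Z^*(\tau y)$ has norm $(1+o(1))|\tau y|\le C\sqrt\alpha$.

For a fixed unit $v\perp\theta$, the form $v\cdot Mv$ is $N^{-1}\sum_i\tau_ig_i^2$ with independent standard Gaussians $g_i$. Bernstein's inequality and a $1/4$-net give

$$\Big\|M-\frac1N\sum_i\tau_i\Big\|\le C(\sqrt\alpha+T)$$

with probability at least $1-e^{-cN}$. Finally, $N^{-1}\sum_i\tau_i=\alpha+O(\nu)$.

**Part (ii).** We have $|y_A|^2\le\delta T+\langle t,\mathbf 1_{t>T}\rangle\le\nu$. There are at most $\exp(\delta N\log(3\alpha/\delta))$ sparse sets. The Gaussian singular value bound and a union bound show that both compressions are within $C\sqrt{\delta\log(3\alpha/\delta)}\le\nu$ of the identity.

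**Part (iii).** Fix $\lambda$ first. Let

$$\Omega=\{\|Z\|\le C\sqrt L,\ \|M\|\le\alpha+C\sqrt L\}.$$

Its complement has exponentially small probability, and $\|R\|\le3/L$ on $\Omega$. Put $\bar G=\mathbb E[G\mid\Omega,y]$.

*Concentration.* For unit vectors $a,b$, the resolvent identity shows that $Z\mapsto\langle a,Gb\rangle$ is Lipschitz on $\Omega$ in the Frobenius norm, with constant $L^C/\sqrt N$. Extend it to all matrices with the same constant. For fixed $x>0$ and large $N$, Gaussian concentration gives

$$\mathbb P\big(\Omega,\ |\langle a,(G-\bar G)b\rangle|>x\big)\le2\exp(-Nx^2/L^{C}).$$

Each space $\mathbb R^A+\mathbb R\tau y$ has dimension at most $\delta N+1$. Take a union bound over sparse $A$ and over $1/4$-nets of their unit spheres. All compressions of $G-\bar G$ then have norm at most $L^C\sqrt\delta\le\nu$.

*The mean.* Changing the sign of a row of $Z$ preserves $M$, $\Omega$ and the law of $Z$. Hence $\bar G$ is diagonal. Let $Z_i$ be row $i$, and let $R^{(i)}$ be the resolvent with that row removed. The Sherman–Morrison formula gives

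$$G_{ii}=\frac{r_i}{1-\tau_ir_i},\qquad r_i=\frac1NZ_i^{\mathsf T}R^{(i)}Z_i .$$

On $\Omega$ we have $\|R^{(i)}\|\le3/L$, and $R^{(i)}$ is independent of $Z_i$. The Hanson–Wright inequality and rank-one interlacing show that $\max_i|r_i-r|\to0$ in probability, where $r=N^{-1}\operatorname{tr}R\le3/L$. In particular $\tau_ir\le3/\sqrt L$.

Taking the trace of $(\lambda-M)R=I$ now yields

$$1=\lambda r-\alpha\,\mathbb E\frac{\tau r}{1-\tau r}+o(1).$$

So $1/r$ solves (7) up to an error $o(1)$, and therefore $r\to1/K$. Since $G$ is bounded on $\Omega$, we conclude that $\max_i|\bar G_{ii}-(K-\tau_i)^{-1}|\to0$.

This proves (iii) for fixed $\lambda$. On $\Omega$, both $G$ and $(K-\tau)^{-1}$ are Lipschitz in $\lambda$ with constant at most $L^C$. A grid of mesh $\delta$, whose size does not depend on $N$, makes the estimate uniform in $\lambda$. ∎

## References

[1] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. arXiv:2006.06997, 2020.

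[2] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[3] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[4] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[5] J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. *Found. Comput. Math.* 18, 2018.

[6] J.-F. Cai, M. Huang, D. Li, Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416, 2022.

[7] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176, 2019.

[8] J.-F. Cai, M. Huang, D. Li, Y. Wang. Solving phase retrieval with random initial guess is nearly as good as by spectral initialization. arXiv:2101.03540, 2021.

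[9] T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. arXiv:2403.02418, 2024.

[10] A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.

[11] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.

[12] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19, 2019.

[13] Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.

[14] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. Preprint, 2026.

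[15] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9, 2020.

[16] P. Lugan, D. Clément, P. Bouyer, A. Aspect, M. Lewenstein, L. Sanchez-Palencia. Ultracold Bose gases in 1D disorder: from Lifshits glass to Bose–Einstein condensate. *Phys. Rev. Lett.* 98, 2007.

[17] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint, 2022.

[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
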